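\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\law}{\stackrel{({\rm law})}\longrightarrow}

\begin{document}

\begin{center}
{\LARGE\bf An elementary proof of the limit theorem\\[2mm]
behind a nonparametric test for Cox processes}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Cadre, Massiot and Truquet proved that the empirical variance minus
the empirical mean of $n$ independent copies of a Poisson process is a
martingale which, multiplied by $\sqrt n$, converges to a time-changed Brownian
motion. We give a short proof that uses no stochastic calculus, no tightness
criterion and no functional limit theorem. An algebraic identity reduces the
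statistic to a sum of i.i.d.\ martingales, for which Doob's inequality and the
ordinary central limit theorem suffice. The mean function need not be
continuous. We also derive their theorem on local alternatives, with four
moments instead of six.
\end{abstract}

\section{Introduction}

A Cox process is a Poisson process whose cumulative intensity has been made
random. This randomness shows in the variance of the counts, which equals their
mean at all times only in the Poisson case (see Kingman, 1993). Cadre et al.\
(2016, 2017) built on this fact two tests of the Poisson hypothesis from $n$
independent paths. Their main theorem describes, under that hypothesis, the
difference $\hat\sigma^2-\hat m$ between the empirical variance and mean
functions. Throughout, we refer to the numbering and the proofs of their 2016
preprint.

Their proof writes $\hat\sigma^2-\hat m$ as a sum of stochastic integrals,
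computes its predictable quadratic variation and estimates its largest jump. It
then appeals to Lenglart's inequality, to the functional central limit theorem
for martingales (Theorem VIII.3.22 in the book by Jacod and Shiryaev, 2003) and
to the Dambis--Dubins--Schwarz theorem. We know of no later simplification.
Other general results could take over the functional part of the argument, such
as central limit theorems for i.i.d.\ c\`adl\`ag processes (Hahn, 1978; Jacod
and Shiryaev, 2003, Section VIII.3), or the theorems that upgrade the
finite-dimensional convergence of martingales to functional convergence
(Loynes, 1976; Aldous, 1989; Pratelli, 1999). Quoting one of them would only
move the difficulty elsewhere.

In this paper, we do without all of these tools. Since a sum of independent
Poisson processes is a Poisson process, the polynomial $(x-\mu)^2-x$ yields a
martingale both for each path and for the pooled sample. The statistic is
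exactly a linear combination of these $n+1$ martingales, and the pooled one is
negligible. What remains is an i.i.d.\ sum, which Doob's inequality allows us
to read on a finite grid.

The ingredients are classical. The polynomial is the second Charlier
polynomial, whose martingale property is well known (see Schoutens and Teugels,
1998). It is the usual score for overdispersion (Cox, 1983; Cameron and
Trivedi, 1990), and it occurs in a covariance computation in Section 7 of Cadre
et al.\ (2016). Combining a grid with a maximal inequality goes back to
Erd\H{o}s and Kac (1946) and Donsker (1951), and the idea that a martingale is
controlled by its values on a grid underlies the results of Loynes and Aldous.
Our contribution is to assemble them, through identity \eqref{key} below, into
a complete elementary proof.

Section~\ref{s:results} states the results. Section~\ref{s:main} contains the
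whole proof of the main theorem. Section~\ref{s:local} is a complement, in
which local alternatives are reduced to the Poisson case.

\section{Tests for Cox processes}\label{s:results}

\subsection{Principle of the test}

Fix $T>0$, and let $N=(N_t)_{t\in[0,T]}$ be a Cox process with cumulative
intensity $\Lambda$, with $N_0=0$ and finite mean function $m(t)=\E N_t$. From
independent copies $N^{(1)},\dots,N^{(n)}$ of $N$, where $n\ge2$, form
$$\hat m(t)=\frac1n\sum_{i=1}^nN^{(i)}_t\quad\mbox{and}\quad
\hat\sigma^2(t)=\frac1{n-1}\sum_{i=1}^n\big(N^{(i)}_t-\hat m(t)\big)^2.$$
The null hypothesis ${\bf H_0}$ is that $N$ is a Poisson process: it is
c\`adl\`ag, its increments are independent, and $N_t-N_s$ has the Poisson
distribution with mean $m(t)-m(s)$. Thus $m$ is nondecreasing and
right-continuous, and we assume nothing more about it. Convergence in law of
processes refers to the Skorokhod topology on the space $\mathbb D$ of
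c\`adl\`ag functions on $[0,T]$, and $B$ denotes a standard real Brownian
motion. The main theorem (Theorem 2.1 of Cadre et al., 2016) reads as follows.

\begin{theo}\label{main}
Under ${\bf H_0}$, the process $\hat\sigma^2-\hat m$ is a martingale for the
filtration generated by the sample, and
$$\sqrt n\,\big(\hat\sigma^2-\hat m\big)\law\big(B_{2m(t)^2}\big)_{t\le T}.$$
\end{theo}

The two tests reject ${\bf H_0}$ for large values of
$\sqrt n\,\hat S_1/\hat m(T)$ and $\sqrt n\,\hat S_2/\hat I$ respectively,
where $\hat I^{\,2}=\int_0^T(T-t)\hat m(t)^2\dd t$ and
$$\hat S_1=\sup_{t\le T}\big(\hat\sigma^2(t)-\hat m(t)\big),\qquad
\hat S_2=\int_0^T\big(\hat\sigma^2(t)-\hat m(t)\big)\dd t.$$
Cadre et al.\ obtain the critical values from Theorem~\ref{main} by continuous
mapping, a step which we leave unchanged.

\subsection{Local alternative}

Let $d_n>0$ tend to $0$. Under the hypothesis ${\bf H}_1^n$, we have
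$\Lambda(t)=\int_0^t\lambda(s)\dd s$ with
$$\lambda=\lambda_0+d_n\Delta\ge0,$$
where $\lambda_0\ge0$ is a bounded measurable function and $\Delta$ is a
measurable process such that $\sup_{t\le T}\E\Delta_t^4<\infty$. We put
$$m_0(t)=\int_0^t\lambda_0(s)\dd s\quad\mbox{and}\quad
v(t)={\rm var}\Big(\int_0^t\Delta_s\dd s\Big),$$
and we assume that neither function vanishes identically. Finally,
$I_0^2=\int_0^T(T-t)m_0(t)^2\dd t$.

\begin{theo}\label{local}
Under ${\bf H}_1^n$,
\begin{equation}\label{loc}
\sqrt n\,\big(\hat\sigma^2-\hat m-d_n^2v\big)\law
\big(B_{2m_0(t)^2}\big)_{t\le T}.
\end{equation}

(i) If $\sqrt n\,d_n^2\to\infty$, both $\sqrt n\,\hat S_1/\hat m(T)$ and
$\sqrt n\,\hat S_2/\hat I$ tend to $+\infty$ in probability.

(ii) If $\sqrt n\,d_n^2\to d<\infty$, then
\begin{align*}
\sqrt n\,\frac{\hat S_1}{\hat m(T)}&\law
\frac1{m_0(T)}\sup_{t\le T}\big(B_{2m_0(t)^2}+dv(t)\big),\\
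\sqrt n\,\frac{\hat S_2}{\hat I}&\law
2\mathcal N(0,1)+\frac d{I_0}\int_0^Tv(t)\dd t.
\end{align*}
\end{theo}

\noindent{\bf Remark.} Parts (i) and (ii) form Theorem 2.3 of Cadre et al.\
(2016), where six moments are assumed. The tightness argument of that preprint
relies on its Lemma 7.1, namely $\E|N_t-N_s|^k\le C|t-s|^k$. This bound fails
for $k\ge2$: the left-hand side is at least $|m(t)-m(s)|$, so it would force
$m=0$. Section~\ref{s:local} shows that the theorem is nevertheless true.

\section{Proof of Theorem \ref{main}}\label{s:main}

We write $\|x\|=\sup_{t\le T}|x(t)|$, $\hat M=\hat\sigma^2-\hat m$ and
$$H(x,\mu)=(x-\mu)^2-x.$$
Besides the central limit theorem for i.i.d.\ square integrable random vectors,
we use two textbook facts.

\begin{itemize}
\item {\it Doob's inequality.} A c\`adl\`ag martingale $X$ on $[s,t]$ satisfies
$\E\sup_{s\le u\le t}|X_u|^p\le(\frac p{p-1})^p\,\E|X_t|^p$ for $p>1$. We only
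take $p=2$ and $p=4$, for which the constant is at most $4$.

\item {\it The Portmanteau Theorem.} Convergence in law in a metric space is
equivalent to convergence of the expectations of all bounded $1$-Lipschitz
functions $f$ (see Billingsley, 1999). The Skorokhod distance is at most the
uniform one, so on $\mathbb D$ such an $f$ satisfies $|f(x)-f(y)|\le\|x-y\|$.
In particular, an error whose uniform norm tends to $0$ in probability does not
affect a limit in law.
\end{itemize}

\subsection{Auxiliary results}

\begin{lem}\label{charlier}
Let $P$ be a Poisson process with mean function $\mu$, adapted to a filtration
$(\mathcal F_t)$ such that $P_t-P_s$ is independent of $\mathcal F_s$ for
$s\le t$. Then $H(P,\mu)$ is a c\`adl\`ag martingale with moments of all
orders, and $\E H(P_t,\mu(t))^2=2\mu(t)^2$.
\end{lem}

\noindent{\bf Proof.} Let $Q$ be a Poisson variable with mean $a$, and let
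$X=Q-a$. It has moments of all orders, with $\E X^2=\E X^3=a$ and
$\E X^4=a+3a^2$. So $H(Q,a)=(X^2-a)-X$ is centered, with variance
$(a+2a^2)-2a+a=2a^2$. Next,
\begin{equation}\label{add}
H(x+y,a+b)=H(x,a)+2(x-a)(y-b)+H(y,b).
\end{equation}
Take $x=P_s$ and $y=P_t-P_s$, and let $a$ and $b$ be their means. The last two
terms are then centered given $\mathcal F_s$, which is the martingale property.
$\Box$

\begin{lem}\label{clt}
Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of a c\`adl\`ag martingale
$Y$ with $Y_0=0$ and $\E Y_T^4<\infty$, and let $V(t)=\E Y_t^2$. Then
$$Z^{(n)}=\frac1{\sqrt n}\sum_{i=1}^nY^{(i)}\law W,\quad\mbox{where }
W_t=B_{V(t)}.$$
\end{lem}

\noindent{\bf Proof.} For $s\le t$ we have $\E Y_sY_t=V(s)=\E W_sW_t$. By the
central limit theorem, the finite-dimensional distributions of $Z^{(n)}$
converge to those of $W$.

Let $C=16\,\E Y_T^4$. Expanding the fourth power of a sum of i.i.d.\ centered
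variables gives
\begin{align*}
\E\big(Z^{(n)}_t-Z^{(n)}_s\big)^4
&=3\,\frac{n-1}n\big(V(t)-V(s)\big)^2+\frac1n\E(Y_t-Y_s)^4\\
&\le3\big(V(t)-V(s)\big)^2+\frac Cn.
\end{align*}
As $Z^{(n)}$ is a martingale, Doob's inequality turns this into
\begin{equation}\label{block}
\E\sup_{s\le u\le t}\big(Z^{(n)}_u-Z^{(n)}_s\big)^4
\le12\big(V(t)-V(s)\big)^2+\frac{4C}n.
\end{equation}
The Gaussian martingale $W$ obeys the same bound with $C=0$.

The function $V$ is nondecreasing, and right-continuous by dominated
convergence. Given $\varepsilon>0$, we can therefore choose
$0=t_0<\dots<t_k=T$ with $V(t_j^-)-V(t_{j-1})\le\varepsilon$ for all $j$: let
$t_j$ be the first time at which $V\ge V(t_{j-1})+\varepsilon$, or $T$ if there
is none. For $x\in\mathbb D$, let $\pi x$ be the step function equal to
$x(t_{j-1})$ on $[t_{j-1},t_j[$ and to $x(T)$ at $T$. In \eqref{block}, take
$s=t_{j-1}$, let $t$ increase to $t_j$, and sum over $j$. This gives
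$$\E\|Z^{(n)}-\pi Z^{(n)}\|^4\le12\,\varepsilon V(T)+\frac{4Ck}n
\quad\mbox{and}\quad\E\|W-\pi W\|^4\le12\,\varepsilon V(T).$$
Now let $f$ be bounded and $1$-Lipschitz on $\mathbb D$. Then
\begin{align*}
|\E f(Z^{(n)})-\E f(W)|\le{}&\E\|Z^{(n)}-\pi Z^{(n)}\|+\E\|W-\pi W\|\\
&+|\E f(\pi Z^{(n)})-\E f(\pi W)|.
\end{align*}
The last term tends to $0$, because $f(\pi x)$ is a bounded continuous function
of $(x(t_0),\dots,x(t_k))$. Hence the upper limit of the left-hand side is at
most $2(12\,\varepsilon V(T))^{1/4}$, and $\varepsilon$ is arbitrary. $\Box$

\subsection{Proof of Theorem \ref{main}}

Subtract $(n-1)\hat m=\sum_iN^{(i)}-\hat m$ from the usual decomposition
$(n-1)\hat\sigma^2=\sum_i(N^{(i)}-m)^2-n(\hat m-m)^2$. The result is
\begin{equation}\label{key}
(n-1)\hat M=\sum_{i=1}^nH\big(N^{(i)},m\big)-\frac1nH(n\hat m,nm).
\end{equation}
Under ${\bf H_0}$, the pooled process $n\hat m=\sum_iN^{(i)}$ is a Poisson
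process with mean function $nm$. Lemma~\ref{charlier} applies to it and to each
$N^{(i)}$, in the filtration generated by the sample. Thus every term on the
right of \eqref{key} is a martingale, and so is $\hat M$.

Let $Z^{(n)}=n^{-1/2}\sum_iH(N^{(i)},m)$. By Lemmas \ref{charlier} and
\ref{clt}, $Z^{(n)}$ converges in law to $(B_{2m(t)^2})_{t\le T}$. Identity
\eqref{key} can be rewritten as
$$\sqrt n\,\hat M-Z^{(n)}
=\frac1{n-1}\Big(Z^{(n)}-\frac1{\sqrt n}H(n\hat m,nm)\Big).$$
By Doob's inequality and Lemma~\ref{charlier}, $\E\|Z^{(n)}\|^2\le8m(T)^2$ and
$\E\|H(n\hat m,nm)\|^2\le8n^2m(T)^2$. Therefore
$$\E\big\|\sqrt n\,\hat M-Z^{(n)}\big\|
\le\sqrt8\,m(T)\,\frac{1+\sqrt n}{n-1}\longrightarrow0,$$
and $\sqrt n\,\hat M$ has the same limit in law as $Z^{(n)}$. $\Box$

\section{Proof of Theorem \ref{local}}\label{s:local}

We couple $N$ with a Poisson process by the standard thinning construction
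(Lewis and Shedler, 1979). Take a unit-rate Poisson point process on
$[0,T]\times\mathbb R_+$, independent of $\Delta$. Among its points $(s,y)$
with $s\le t$, let $N_t$ count those with $y\le\lambda(s)$, and let $P_t$ count
those with $y\le\lambda_0(s)$. Then $N$ has the law prescribed by
${\bf H}_1^n$, and $P$ is a Poisson process with mean function $m_0$. Put
$$\bar\Delta_s=\Delta_s-\E\Delta_s,\qquad D_t=\int_0^t\bar\Delta_s\dd s,\qquad
X=N-\Lambda,$$
so that $N-m=X+d_nD$ and $\E D_t^2=v(t)$. Superscripts $(i)$ denote independent
copies of the whole construction, and sums run over $i\le n$. Conditionally on
all the $\Delta^{(i)}$, Lemma~\ref{charlier} applies to every $N^{(i)}$ and
$P^{(i)}$, in the filtration generated by the $n$ planar processes up to time
$t$.

\subsection{Auxiliary results}

\begin{lem}\label{couple}
The process $R=\sum_i\big(H(N^{(i)},\Lambda^{(i)})-H(P^{(i)},m_0)\big)$
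satisfies $\E\|R\|^2=o(n)$.
\end{lem}

\noindent{\bf Proof.} Condition on $\Delta$. The number $Q$ of points counted
by both $N_T$ and $P_T$ is a Poisson variable with mean
$c=\int_0^T\min(\lambda(s),\lambda_0(s))\dd s$, and $Q$, $N_T-Q$, $P_T-Q$ are
independent Poisson variables. Given also $Q$, the variables
$H(N_T,\Lambda(T))$ and $H(P_T,m_0(T))$ are thus independent, and by
\eqref{add} both have mean $H(Q,c)$. Their covariance given $\Delta$ is
therefore $\E[H(Q,c)^2|\Delta]=2c^2$.

Given all the $\Delta^{(i)}$, the process $R$ is a sum of independent centered
martingales. Doob's inequality yields
$$\E\|R\|^2\le8n\,\E\big[\Lambda(T)^2+m_0(T)^2-2c^2\big].$$
Both $\Lambda(T)$ and $c$ lie within $d_n\int_0^T|\Delta_s|\dd s$ of $m_0(T)$.
They converge to it in $L^2$, and the last expectation tends to $0$. $\Box$

\begin{lem}\label{rest}
The uniform norm of each of the processes
$$\sum_iX^{(i)},\qquad\sum_iD^{(i)}X^{(i)},\qquad\sum_iD^{(i)},\qquad
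\sum_i\big((D^{(i)})^2-v\big)$$
has expectation $O(\sqrt n)$.
\end{lem}

\noindent{\bf Proof.} Doob's inequality, applied given the $\Delta^{(i)}$,
shows that
$$\E\Big\|\sum_iX^{(i)}\Big\|^2\le4n\,m(T)\quad\mbox{and}\quad
\E\Big\|\sum_i\bar\Delta^{(i)}_sX^{(i)}\Big\|^2
\le4n\,\E\big[\bar\Delta_s^2\Lambda(T)\big].$$
Both bounds are $O(n)$, uniformly in $s$. This settles the first process, and
also the second, whose norm is at most
$\int_0^T\|\sum_i\bar\Delta_s^{(i)}X^{(i)}\|\dd s$. The norms of the last two
are at most
$$\int_0^T\Big|\sum_i\bar\Delta^{(i)}_s\Big|\dd s\quad\mbox{and}\quad
\int_0^T\!\!\int_0^T\Big|\sum_i\big(\bar\Delta^{(i)}_r\bar\Delta^{(i)}_s
-\E\bar\Delta_r\bar\Delta_s\big)\Big|\dd r\,\dd s.$$
In both sums the terms are i.i.d.\ and centered, with variances bounded
uniformly in $r$ and $s$. So each integrand has expectation $O(\sqrt n)$,
uniformly in $r$ and $s$. $\Box$

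\subsection{Proof of Theorem \ref{local}}

Below, $O_P$ and $o_P$ refer to the uniform norm. By Lemma~\ref{rest},
$\hat m-m=O_P(n^{-1/2})$, and so
$n^{-1}H(n\hat m,nm)=n(\hat m-m)^2-\hat m=O_P(1)$. Identity \eqref{key} is
algebraic and still holds. Insert in it the expansion
$$H(N,m)=H(N,\Lambda)+2d_nDX+d_n^2D^2.$$
Since $d_n\to0$, Lemmas \ref{couple} and \ref{rest} give
$$(n-1)\hat M=\sum_iH\big(P^{(i)},m_0\big)+nd_n^2v+o_P(\sqrt n).$$
The sum on the right is $O_P(\sqrt n)$ by Doob's inequality. It follows that
$$\sqrt n\,\big(\hat M-d_n^2v\big)
=\frac1{\sqrt n}\sum_iH\big(P^{(i)},m_0\big)+o_P(1),$$
and Lemmas \ref{charlier} and \ref{clt} yield \eqref{loc}.

As $\|m-m_0\|=O(d_n)$, we also have $\hat m(T)\to m_0(T)>0$ and
$\hat I\to I_0>0$ in probability. The function $v$ is continuous, nonnegative
and not identically zero, so its supremum and its integral are positive. Part
(i) then follows from $\sqrt n\,\hat M=\sqrt n\,d_n^2v+O_P(1)$.

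In case (ii), \eqref{loc} and the continuity of $v$ show that $\sqrt n\,\hat M$
converges in law to $(B_{2m_0(t)^2}+dv(t))_{t\le T}$. The supremum and the
integral are continuous functionals on $\mathbb D$, and
$\int_0^TB_{2m_0(t)^2}\dd t$ is a centered Gaussian variable with variance
$$\int_0^T\!\!\int_0^T2m_0(s\wedge t)^2\dd s\,\dd t=4I_0^2.$$
Slutsky's Lemma gives the two limits. $\Box$

\bigskip\bigskip
\centerline{\Large\bf References}
\bigskip
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aldous, D. (1989). Stopping times and tightness II, {\it Ann. Probab., 17},
586-595.

Billingsley, P. (1999). {\it Convergence of Probability Measures, 2nd Ed.},
Wiley, New York.

Cadre, B., Massiot, G. and Truquet, L. (2016). A nonparametric test for Cox
processes, arXiv:1603.06786.

Cadre, B., Massiot, G. and Truquet, L. (2017). Nonparametric tests for Cox
processes, {\it J. Statist. Plann. Inference}; HAL hal-01430572.

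Cameron, A.C. and Trivedi, P.K. (1990). Regression-based tests for
overdispersion in the Poisson model, {\it J. Econometrics, 46}, 347-364.

Cox, D.R. (1983). Some remarks on overdispersion, {\it Biometrika, 70},
269-274.

Donsker, M.D. (1951). An invariance principle for certain probability limit
theorems, {\it Mem. Amer. Math. Soc., 6}.

Erd\H{o}s, P. and Kac, M. (1946). On certain limit theorems of the theory of
probability, {\it Bull. Amer. Math. Soc., 52}, 292-302.

Hahn, M.G. (1978). Central limit theorems in $D[0,1]$, {\it Z. Wahrsch. Verw.
Gebiete, 44}, 89-101.

Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic
Processes, 2nd Ed.}, Springer, Berlin.

Kingman, J.F.C. (1993). {\it Poisson Processes}, Oxford University Press,
Oxford.

Lewis, P.A.W. and Shedler, G.S. (1979). Simulation of nonhomogeneous Poisson
processes by thinning, {\it Naval Res. Logist. Quart., 26}, 403-413.

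Loynes, R.M. (1976). A criterion for tightness for a sequence of martingales,
{\it Ann. Probab., 4}, 859-862.

Pratelli, M. (1999). An alternative proof of a theorem of Aldous concerning
convergence in distribution for martingales, {\it S\'eminaire de
Probabilit\'es, 33}, 334-338.

Schoutens, W. and Teugels, J.L. (1998). L\'evy processes, polynomials and
martingales, {\it Comm. Statist. Stochastic Models, 14}, 335-349.

\end{document}
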